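# Differentially Private Continual Release with Predictions: The Price of Finding the Right Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure differentially private continual release when the mechanism receives $N$ predictors of the true answers and is not told which one is right. Offline, finding a good predictor costs an additive $O(\log N)$, for constant $\epsilon$ and constant failure probability. We ask what it costs online.

Our first mechanism releases a $d$-dimensional histogram over $T$ steps with error
$$O\big(\eta+d\log^2(d\log N)+\min\{\log N,\log T\}\big),$$
where $\eta$ is the error of the best predictor. It needs neither $\eta$ nor $T$ as input, and it is optimal when $d$ is constant, $\eta=0$ and $N\le 2^T$. With a suitable, exponentially large family of predictors, it recovers the parameterized pure-privacy bounds of Henzinger, Sricharan and Steiner and extends them to compressible streams.

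Our second mechanism answers any $Q\le\infty$ queries of sensitivity one with error $O(\log N\cdot\log\log\min\{N,Q\})$ if some predictor is exact. This improves the $O(\log N\log Q)$ bound of the median mechanism. The doubly logarithmic factor is necessary for $Q\ge\log^4N$ adaptively chosen queries and mechanisms that rely only on sensitivity.

Finally, if the $N$ candidates are themselves private mechanisms, choosing among them online multiplies the privacy cost by $\Theta(\log N)$ in the worst case.

## 1 Introduction

The binary tree mechanism privately maintains a running count over $T$ steps with error $O(\log^2T)$ [DNPR10, CSS11]. This is now known to be optimal in the worst case [BDL26, HL26], so further asymptotic gains must come from structure in the data.

Two kinds of structure are known to help. Dwork, Naor, Reingold and Rothblum [DNRR15] obtain error $O(\log^2n+\log T)$ on streams with $n$ ones. Henzinger, Sricharan and Steiner [HSS23] extend this to histogram queries with small outputs, and to streams whose rows rarely change. They end by proposing a mechanism that predicts future histograms from its own outputs and updates only when a prediction fails. We develop this proposal in the following model.

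**Definition 1.1 (Continual release with predictions).** At each step $t$ the mechanism must estimate a value $z(t)\in\mathbb R^m$ that depends on the private data seen so far. Before it answers, every *predictor* $p$ announces a guess $p(t)$. Guesses are public and may depend on earlier outputs. The error of $p$ up to time $t$ is
$$\eta_p(t)=\max_{u\le t}\|p(u)-z(u)\|_\infty .$$
Privacy must hold on all inputs, whether or not any predictor is accurate.

A promise that the stream belongs to a known class of $N$ streams is a special case. Each member of the class is a predictor, and one of them has error zero.

**Motivating Questions.** In this discussion $\epsilon$ and the failure probability are constant, and $L=\log N$.

Sparse streams and rarely changing streams were each handled by a separate mechanism. Neither bound improves on the binary tree for a stream as simple as $0101\ldots$. All three kinds of stream have short descriptions.

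> Does every short description of a stream lead to a more accurate private histogram, and by how much?

For general queries, the standard method answers with the median of the surviving predictors and detects mistakes with the sparse vector technique. Each of the $L$ mistakes must be located among $Q$ queries, which gives error $O(L\log Q)$. Offline, the exponential mechanism has error $O(L)$ for any $Q$.

> How much of the factor $\log Q$ is the true price of answering online?

We show that the price is $\log\log\min\{N,Q\}$, in the model of Theorem 4 below.

**Prior Work.** The closest work is [HSS23]. For a stream in which consecutive rows differ $K$ times, they obtain error $O(d\log^2(dK)+\log T)$. For $m$ monotone histogram queries with values at most $q^*$, they obtain $O(d\log^2(dmq^*)+m\log(mq^*)+\log T)$. Our first mechanism keeps their architecture, which builds on [DNRR15]. It cuts the stream into intervals and passes the interval sums to a black-box histogram mechanism.

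Answering with the median of a shrinking candidate set is the idea behind the median mechanism of Roth and Roughgarden [RR10]. The offline benchmark is the exponential mechanism [MT07]. Earlier private algorithms use predictions of quantiles [KADV23] or of the query workload [MSSL26].

Liu and Talwar [LT19] select among private candidates offline with constant privacy overhead. Asi et al. [AFKT23] combine restarts with the sparse vector technique to follow a perfect expert. Chaturvedi, Henzinger and Upadhyay [CHU26] turn batch optimizers into continual ones.

| Problem | Binary tree or median mechanism | Our upper bound | Our lower bound |
|---|---|---|---|
| Counting | $\min\{\log^2T,\ L\log T\}$ | $\log^2L+\min\{L,\log T\}$ | matching |
| Histogram | $\min\{d\log^2(dT),\ L\log(dT)\}$ | $d\log^2(dL)+\min\{L,\log T\}$, or $L\log L$ | $\log^2L+\min\{L,d+\log T\}$ |
| $Q$ queries of sensitivity one | $L\log Q$ | $L\log\min\{L,\log Q\}$ | matching |

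*Table 1: Error up to constant factors when one of $2^L$ predictors is exact. The lower bounds hold under the assumptions of Theorems 3 and 4.*

## 2 Our Results

Throughout, $0<\epsilon\le1$ and $0<\beta\le1/2$, and $\|\cdot\|$ is the $\ell_\infty$-norm.

**Mechanism 1.** The stream consists of rows $x^t\in[-1,1]^d$, and its histogram is $h(t)=\sum_{u\le t}x^u$. We release $z(t)=q(h(t))$, where $q:\mathbb R^d\to\mathbb R^m$ satisfies $\|q(a)-q(b)\|\le\|a-b\|$. Examples are the histogram itself and its maximum, minimum and quantiles.

The family of predictors may be countably infinite. Each predictor has a *length* $L_p\ge1$, with $\sum_p2^{-L_p}\le1$. For $N\ge2$ predictors one can take $L_p=\log_2N$.

**Theorem 1.** *Mechanism 1 is $\epsilon$-differentially private at the event level. With probability at least $1-\beta$, simultaneously for all times $t$ and all predictors $p$, its error at time $t$ is*
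$$O\Big(\eta_p(t)+\epsilon^{-1}\big(d\log^2(2dL_p/\beta)+\min\{L_p,\log t\}\big)\Big).$$
*On the same event the error is $O(\epsilon^{-1}d\log^2(2dt/\beta))$, whatever the predictors do.*

So inaccurate predictors never make the guarantee worse than that of the binary tree, up to a constant. A single predictor of bounded error gives bounded error forever. For $d=1$, one can compete with $2^{2^{\sqrt{\log T}}}$ predictors at a cost of only $O(\epsilon^{-1}\log T)$.

**Mechanism 2.** Our second mechanism assumes no additive structure and works for any neighboring relation. It answers real-valued queries one at a time, so an $m$-dimensional value counts as $m$ queries.

**Theorem 2.** *Suppose that $N\ge2$, a bound $Q\le\infty$ on the number of queries, and $\eta\ge0$ are given. Put*
$$\Lambda=\ln(4\min\{N,Q\}),\qquad \kappa=2+\frac{\epsilon\eta}{\ln(4N/\beta)}.$$
*For queries of sensitivity one, Mechanism 2 is $\epsilon$-differentially private. With probability at least $1-\beta$, at every step $t$ with $\min_p\eta_p(t)\le\eta$, its error is*
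$$O\Big(\big(\eta+\epsilon^{-1}\log(N/\beta)\big)\cdot\lceil\log_\kappa(4\Lambda)\rceil\Big).$$
*This holds even if the true values and the guesses are chosen by an adversary who sees the earlier outputs.*

For a finite family, both mechanisms take time polynomial in $N$ per step. This is exponential in the description length $L$.

**Lower bounds.** The first lower bound follows from packing and from the worst-case bound of [HL26].

**Theorem 3.** *Let $\epsilon\le1/2$, and let $L\le T$ be a sufficiently large integer. There is a class of at most $2^L$ streams in $(\{0,1\}^d)^T$ with the following property. Any event-level $\epsilon$-differentially private mechanism that has error at most $\alpha$ with probability $2/3$ on each of them has*
$$\alpha=\Omega(\log^2L+\min\{L,d+\log T\}).$$

For constant $\epsilon$, this matches Theorem 1 when $d$ is constant. For every $d$, it is within a factor $O(\log^2L)$ of the better of Theorems 1 and 2.

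The second lower bound shows that Theorem 2 is optimal in the generality in which it is stated. In the *sensitivity model*, the private input is the sequence of true values itself. Two sequences are neighbors if they differ by at most one in every position. This models mechanisms that use nothing about the queries except their values and their sensitivity.

**Theorem 4.** *There is a constant $c>0$ such that the following holds. Let $N\ge1/c$, $Q\ge\log_2^4N$ and $0\le\eta\le c\,\epsilon^{-1}\Lambda\log N$, where $\Lambda$ and $\kappa$ are as in Theorem 2 with $\beta=1/2$. Suppose an $\epsilon$-differentially private mechanism in the sensitivity model has error at most $\alpha$ with probability $1/2$ against every adaptive adversary that keeps some predictor's error at most $\eta$. Then*
$$\alpha=\Omega\big((\eta+\epsilon^{-1}\log N)\cdot\lceil\log_\kappa(4\Lambda)\rceil\big).$$

In this model, with an exact predictor and unboundedly many queries, the optimal error is therefore
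$$\Theta(\epsilon^{-1}\log N\log\log N).$$
The offline guarantee $\eta+O(\epsilon^{-1}\log N)$ cannot be matched, even up to constants.

## 3 Preliminaries

**Privacy.** A mechanism is *$\epsilon$-differentially private* ($\epsilon$-dp) if replacing the input by a neighbor changes the probability of any set of output sequences by a factor of at most $e^\epsilon$. For inputs joined by a chain of $b$ neighbor steps, the factor is at most $e^{\epsilon b}$. This is *group privacy*. A function has *sensitivity one* if its values on neighbors differ by at most one.

Two streams are *event-level neighbors* if they differ in a single row, by at most one in each coordinate. Allowing an arbitrary replacement of a row in $[-1,1]^d$ costs a factor of two in $\epsilon$.

**Continual counting and histograms.** We use two known results. The first follows by running the counter of [CSS11] on each column, as in [HSS23].

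**Fact 1.** *There is a mechanism $H$ that receives $c_1,c_2,\ldots\in\mathbb R^d$ and outputs $c_1+\dots+c_j+\zeta_j$ at step $j$. The noise has a density and does not depend on the input. $H$ is $(\epsilon/2)$-dp for inputs that differ in one vector, by at most one in each coordinate. With probability at least $1-\beta/2$, for all $j$,*
$$\|\zeta_j\|\le\mathrm{err}(j):=C\epsilon^{-1}d\ln^2(2dj/\beta),$$
*where $C\ge16$ is an absolute constant.*

**Fact 2** ([HL26]; see also [BDL26]). *Every $(3/4)$-dp mechanism for the prefix sums of a stream in $\{0,1\}^n$ has expected $\ell_\infty$-error $\Omega(\log^2n)$ on some stream, even if it sees the whole stream in advance.*

**The sparse vector technique.** Let $\mathrm{Exp}(a)$ be the exponential distribution with rate $a$. The next lemma combines known variants: a shared threshold [LSL17], and exponential noise with varying scales [DWX+23].

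**Lemma 3.1.** *Let $f_1,\dots,f_n$ have sensitivity one. Draw $\tau\sim\mathrm{Exp}(a)$ and $\nu_i\sim\mathrm{Exp}(a_i)$ independently. Test $i$ answers Yes if $f_i(x)+\nu_i>\tau$, and No otherwise. Replacing $x$ by a neighbor changes the probability that exactly the tests in a set $Y$ answer Yes by a factor of at most $\exp(a+2\sum_{i\in Y}a_i)$.*

*Proof.* Compare input $x$ and threshold $s$ with a neighbor $x'$ and threshold $s+1$. The probability of No does not decrease. The probability of Yes drops by a factor of at most $e^{2a_i}$, since $\Pr[\nu_i>u+2]\ge e^{-2a_i}\Pr[\nu_i>u]$ for all real $u$. The density of $\tau$ drops by a factor $e^a$. Multiply these bounds and integrate over $s\ge0$. ∎

## 4 Histogram Queries Parameterized in the Description Length

Mechanism 1 answers with the median of a set $V$ of surviving predictors. When a private test finds this answer inaccurate, the mechanism closes the current *interval* and sends the interval's sum to $H$. The new output of $H$ then refutes half of $V$. Thus $H$ receives about $L$ inputs instead of $T$. Each test touches only the rows of its own interval, so the privacy costs of different intervals do not add up.

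There are two difficulties. First, neither the length nor the error of the best predictor is known. Whenever the number of intervals doubles, we admit longer predictors, raise the tolerance, and revive the refuted predictors.

Second, testing at every step normally forces the threshold to grow like $\log t$. We instead give step $t$ a share $\pi_t$ of the failure probability, and lower the threshold when this share is large. A predictor that disagrees with the median *objects*, which moves part of its own share to the current step. Each further objection requires a larger disagreement, so an accurate predictor never uses up its share.

**Mechanism 1**

1. Set $j\leftarrow1$, $y\leftarrow0$, $c\leftarrow0$, $E\leftarrow\mathrm{err}(2)$, $V\leftarrow\emptyset$, and $n_p\leftarrow1$ for all $p$. Draw $\tau\sim\mathrm{Exp}(\epsilon/4)$.
2. At each time $t$, do the following.
   - (a) Set $c\leftarrow c+x^t$. Let $g$ be a coordinatewise median of the guesses $p(t)$ for $p\in V$. If $V$ is empty, let $g=q(y)$.
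   - (b) Say that $p$ *objects* if $2^{L_p}\le t$ and $\|p(t)-g\|\ge16n_p/\epsilon$. Set
   $$\pi_t=\frac1{2t(t+1)}+\frac12\sum_{p\text{ objects}}2^{-L_p-n_p},\qquad \xi_t=\frac8\epsilon\ln\frac1{\pi_t}.$$
   Then increment $n_p$ for every $p$ that objects.
   - (c) Draw $\nu_t\sim\mathrm{Exp}(\epsilon/8)$. If $\|q(y+c)-g\|+\nu_t\le\tau+5E+\xi_t$, output $g$ and go to the next time step.
   - (d) Otherwise, close interval $j$. Insert $c$ into $H$, let $y$ be the output of $H$, and output $q(y)$. Remove from $V$ every $p$ with $\|p(t)-q(y)\|>2E$.
   - (e) Set $j\leftarrow j+1$, $c\leftarrow0$ and all $n_p\leftarrow1$, and redraw $\tau$. If $j$ is a power of two, set $E\leftarrow\mathrm{err}(2j)$ and $V\leftarrow\{p:L_p<j\}$.

We prove Theorem 1 in Appendix A.

## 5 General Queries Parameterized in the Number of Predictors

A general query may depend on all of the data, so every Yes consumes privacy budget. The median mechanism pays about $\log Q$ for each Yes but may learn only one bit from it. We make the payment proportional to what is learned.

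Suppose that a fraction $e^{-\lambda}$ of the predictors lies far from the rest, and we test whether the truth lies with them. A No removes them, and this progress compensates for false alarms of probability $e^{-O(\lambda)}$. Such a test costs $O(\lambda)$ when it answers Yes.

The obstacle is that a noisy Yes only places the truth in a somewhat larger region, which may contain far more predictors. We therefore look for two nested regions whose values of $\lambda$ differ by a factor of at most $\kappa$. Since $\lambda$ can be capped at $\Lambda$, such a pair exists among $O(\log_\kappa\Lambda)$ regions. This pigeonhole step comes from Seymour's region growing [Sey95] and Indyk's $\ell_\infty$ nearest-neighbor structure [Ind01].

The noise is one-sided, so a No is reliable and can delete predictors. A Yes may be wrong with constant probability, so it only changes multiplicative weights [LW94].

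**Mechanism 2**

Set
$$S=11\ln(4N/\beta),\quad \gamma=12\kappa S/\epsilon,\quad \Delta=2(\eta+\gamma),\quad k=\lceil\log_\kappa(4\Lambda)\rceil,\quad R=k\Delta .$$
Initialize $w_p\leftarrow1$ for all $p$ and $s\leftarrow0$. Draw $\tau\sim\mathrm{Exp}(\epsilon/2)$ once. Write $w(A)$ for the weight of a set $A$ of predictors and $W$ for the current total weight. Call $p$ *live* if $w_p>0$.

On query $t$, repeat the following while two live guesses differ by more than $3R$ and $s+\Lambda\le S$.

1. Let $a$ be the smallest number with $w\{p:p(t)\le a\}\ge W/4$. Let $b$ be the largest number with $w\{p:p(t)\ge b\}\ge W/4$.
2. If $b-a\le R$ (the *narrow* case), let $\psi(u)$ be the distance from $u$ to $[a,b]$. Otherwise (the *wide* case), let $\psi(u)=u-a$.
3. For $0\le i\le k$, let $A_i=\{p:\psi(p(t))>i\Delta\}$ and $\lambda_i=\min\{\Lambda,\ln(W/w(A_i))\}$. Take the least $i<k$ with $\lambda_{i+1}\le\kappa\lambda_i$, and put $\lambda=\lambda_i$.
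4. Draw $\nu\sim\mathrm{Exp}(\epsilon\lambda/(4S))$ and test whether $\psi(z(t))+\nu>i\Delta+\eta+\gamma+\tau$.
   - On Yes, multiply all weights outside $A_i$ by $e^{-\lambda}$ and set $s\leftarrow s+\lambda$.
   - On No, set all weights in $A_{i+1}$ to zero.

Then output the guess of the first live predictor.

We prove Theorem 2 in Appendix B, and the lower bounds in Appendices C and D.

## 6 Extensions

**Structured streams.** Theorem 1 turns any encoding of a stream into an error bound.

**Corollary 6.1.** *Let the rows lie in $\{-1,0,1\}^d$, and let $\beta$ be constant. One instance of Mechanism 1 has error $O(\epsilon^{-1}(d\log^2(2d(M+1))+\log t))$ at all times $t$, where $M$ is the smallest of the following quantities for the first $t$ rows:*

1. *the number of times that consecutive rows differ;*
2. *$P+K$, if the stream differs in $K$ rows from a stream of period $P$;*
3. *the number of phrases in the LZ77 parsing of the stream;*
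4. *the number of mistakes of a deterministic next-row prediction algorithm, fixed in advance, that may read the raw earlier rows;*
5. *$m\lceil q^*\rceil$, if all $m$ answers are nondecreasing in time, starting from time $0$, and lie in $[0,q^*]$.*

*Proof.* In cases 1–4, the stream is determined by a list of $O(M+1)$ rows and time indices. In case 4 this is the list of mistakes, from which the algorithm can be replayed. In case 5, a list of at most $M$ pairs of a query and a time determines all answers to within one.

Encode the case and the list with a prefix-free code, and use the codewords as predictors. Some predictor then has error at most one and length polynomial in $M+1$, $d$ and $\log(2t)$. Apply Theorem 1. The extra term $d\log^2\log(4t)$ is $O(d\log^2(2d)+\log t)$, as one sees by comparing $d$ with $\sqrt{\log t}$. ∎

Cases 1 and 5 recover the two pure-privacy bounds of [HSS23], although their mechanisms are efficient and ours is not. Their monotone queries are 1-Lipschitz on $\mathbb N^d$ and so extend to $\mathbb R^d$. Case 5 also removes their term $m\log(mq^*)$.

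**Private mechanisms as candidates.** One may also want to compete with candidates that read the data themselves. Let $\ell_t(x,a)$ be the loss of answering $a$ at time $t$. We assume that it depends only on the first $t$ rows and has sensitivity one. The loss functions form a fixed sequence that is announced online.

**Theorem 5.** *Let $\epsilon_0\le1$.*

*(a) Given $N\ge 2$ continual $\epsilon_0$-dp mechanisms and a target $\alpha$, there is an $O(\epsilon_0\log(N/\beta))$-dp mechanism with the following property. Suppose that, on a fixed stream, some candidate keeps all its losses at most $\alpha$ with probability at least $1/2$. Then, with probability at least $1-\beta$, the mechanism's loss is at most $\alpha+O(\epsilon_0^{-1}\log(Nt/\beta))$ at every time $t$.*

*(b) For every power of two $N\ge2$ and every $K\ge1$, there is a family of such instances, of length $T$ and with $\alpha\ge\epsilon_0^{-1}\log(NT)$, on which keeping all losses at most $K\alpha$ with probability $0.9$ requires privacy parameter $\Omega(\epsilon_0\log N/K)$.*

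Running all candidates would multiply the privacy cost by $N$, while offline selection multiplies it by a constant [LT19]. The proof is in Appendix E.

## 7 Conclusion

The cost of choosing online among $N$ candidates depends on what they predict and on whether they read the data.

- For a counter, it is an additive $\log^2\log N+\min\{\log N,\log T\}$.
- For unboundedly many adaptive queries in the sensitivity model, it is an additive $\log N\log\log N$.
- For arbitrary private mechanisms, it is a factor $\log N$ in privacy.

## 8 Future Directions

Theorem 4 uses both adaptivity and the sensitivity model. We do not know whether error $O(\epsilon^{-1}\log N)$ is possible for nonadaptive inputs, or for event-level histograms in high dimension. It would also be useful to implement Corollary 6.1 in polynomial time, and to find the optimal bounds under approximate privacy.

## Appendix A: Histogram Queries Parameterized in the Description Length

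### A.1 Privacy

Fix a finite horizon. The *transcript* consists of the closing times and the outputs of $H$. By induction on time, it determines all outputs and guesses, and all values of $y,g,V,E$ and $\xi_t$. So it suffices to show that the transcript is private.

For a fixed transcript, its density is a product of two kinds of factors:

- the density of the outputs of $H$ on the interval sums;
- for each interval, the probability that its tests give the prescribed answers.

Changing one row affects at most one interval sum, so the first factor changes by at most $e^{\epsilon/2}$. A test depends on the stream only through $c$. Hence, among the other factors, only the one for the interval containing the changed row is affected. That interval's tests have sensitivity one, and at most one of them answers Yes. By Lemma 3.1 its factor changes by at most $e^{\epsilon/4+2\epsilon/8}=e^{\epsilon/2}$. Thus the mechanism is $\epsilon$-dp.

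### A.2 Accuracy

**Lemma A.1.** *With probability at least $1-\beta$, the following hold at every step $t$. We have $\tau\le E$ and $\nu_t\le E+\xi_t$, and every output of $H$ used at that step has error at most $E$.*

*Proof.* In interval $j$ we have $E\ge\mathrm{err}(j)\ge8\epsilon^{-1}\ln(1/\beta_j)$, where $\beta_j=\beta/(4j(j+1))$. So the bound on $\tau$ fails with probability at most $\beta_j$. Conditioned on the past, the bound on $\nu_t$ fails with probability at most $\beta_j\pi_t$.

Within one interval,
$$\sum_t\pi_t\le\frac12+\frac12\sum_p\sum_{n\ge1}2^{-L_p-n}\le1.$$
The expected number of failures is therefore at most $2\sum_j\beta_j=\beta/2$. Fact 1 handles $H$. ∎

Assume this event from now on. In step (c) we have $\|q(y+c)-z(t)\|\le E$. Since $\tau,\nu_t\ge0$, it follows that
$$\|g-z(t)\|\le7E+\xi_t\ \text{ if the interval stays open},\qquad \|g-z(t)\|>3E\ \text{ if it closes}.\tag{1}$$

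Fix $p$ and $t$. Write $\eta=\eta_p(t)$ and $\bar E=\max\{\mathrm{err}(4L_p),4\eta\}$.

**Lemma A.2.** *Up to time $t$, we have $E\le\bar E$.*

*Proof.* When an interval closes, (1) gives $\|g-q(y)\|>2E$ for the new $y$. Take a coordinate in which this holds. At least half of $V$ guesses the median or a value beyond it, as seen from $q(y)$. All these predictors are removed. On the other hand, $p$ is never removed while $E\ge\eta$.

Let $J$ be the least power of two with $J>L_p$ and $\mathrm{err}(2J)\ge\eta$. If $j$ reaches $J$, then $V$ is reset to a set that contains $p$ and has fewer than $2^J$ elements. This set cannot be halved $J$ times and still contain $p$. So $j<2J$ up to time $t$, and $E\le\mathrm{err}(2J)$.

By minimality of $J$, either $J\le2L_p$ or $\mathrm{err}(J)<\eta$. Since $\mathrm{err}(2J)\le4\,\mathrm{err}(J)$, both cases give $\mathrm{err}(2J)\le\bar E$. ∎

**Lemma A.3.** *If $2^{L_p}\le t$ and no interval closes at time $t$, then the error at time $t$ is $O(\bar E+L_p/\epsilon)$.*

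*Proof.* Let $u\le t$ be a step of the current interval, and let $D_u$ be the value of $\|p(u)-g\|$ at that step. No interval closes at $u$. If $p$ objects at $u$ with counter $n_p$, then
$$\xi_u\le\frac8\epsilon(L_p+n_p+1)\le\frac{16L_p}\epsilon+\frac{D_u}2.$$
By (1), we also have $D_u\le\eta+7\bar E+\xi_u$. Hence every objection satisfies
$$16n_p/\epsilon\le D_u\le D:=2\eta+14\bar E+32L_p/\epsilon .$$
If $p$ objects at $t$, this gives $D_t\le D$. Otherwise $D_t<16n_p/\epsilon$. The counter is either one, or one more than at the previous objection, so $D_t\le D+16/\epsilon$. In both cases the error is at most $D_t+\eta$. ∎

*Proof of Theorem 1.* At a closing step the error is at most $E$. At any other step, (1) bounds it by $7E+8\epsilon^{-1}\ln(2t(t+1))$. Together with Lemmas A.2 and A.3, this gives the first bound. The second bound follows because $j\le t$ implies $E\le\mathrm{err}(2t)$. ∎

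## Appendix B: General Queries Parameterized in the Number of Predictors

Call a No *light* if $w(A_{i+1})<e^{-\Lambda}W$.

**Lemma B.1.** *On every input, Mechanism 2 is well defined and performs finitely many tests. Every test has $\lambda\ge\ln(4/3)$, and at most $\min\{N,Q\}$ answers are light.*

*Proof.* In the narrow case $w(A_0)\le W/2$. Also, $A_k$ contains a live predictor, because two live guesses differ by more than $3R$. In the wide case $w(A_0)\le3W/4$ and $w(A_k)\ge W/4$.

Hence $\ln(4/3)\le\lambda_0\le\dots\le\lambda_k\le\Lambda$. If step 3 found no index, we would have $\lambda_k>\kappa^k/4\ge\Lambda$, a contradiction.

Every No deletes at least one live predictor, but never all of them. Every Yes increases $s$ by more than $1/4$. So the number of tests is finite, and there are fewer than $N$ No answers.

Since $e^{-\Lambda}\le1/4$, a light No occurs only in the narrow case. After it, all live guesses are within $R$ of $[a,b]$, and the loop ends. So each query has at most one light No. ∎

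### B.1 Privacy

A fixed sequence of test answers determines the weights, the outputs, and all later queries, guesses and tests. Each test has sensitivity one because $\psi$ is 1-Lipschitz. The loop condition keeps $s\le S$. By Lemma 3.1, the probability of the sequence changes between neighbors by a factor of at most
$$\exp\Big(\frac\epsilon2+2\sum_{\text{Yes}}\frac{\epsilon\lambda}{4S}\Big)\le e^\epsilon .$$

### B.2 Accuracy

We have $\Pr[\tau>\gamma]=e^{-6\kappa S}\le\beta/2$. Condition on any value $\tau\le\gamma$. For a predictor $p$, define
$$M_p=\frac W{w_p}\;e^{s/5}\;(1-e^{-\Lambda})^{n},$$
where $n$ counts the light answers so far. We freeze $M_p$ as soon as a query arrives with $|p(t)-z(t)|>\eta$.

**Lemma B.2.** *Until $M_p$ is frozen, $p$ stays live. The process $M_p$, indexed by the tests, is a supermartingale.*

*Proof.* If $p\in A_{i+1}$, then $\psi(z(t))>(i+1)\Delta-\eta=i\Delta+\eta+2\gamma$, so the test answers Yes. Thus $p$ is never deleted.

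A No multiplies $M_p$ by at most $1-e^{-\lambda_{i+1}}\le1-e^{-\kappa\lambda}$. If the answer is light, this comes from the last factor of $M_p$. Otherwise it comes from the decrease of $W$.

Since $w(A_i)\le e^{-\lambda}W$, a Yes multiplies $W$ by at most $e^{-\lambda}(2-e^{-\lambda})$. There are two cases.

*Case 1: $p\in A_i$.* A Yes multiplies $M_p$ by at most $e^{-4\lambda/5}(2-e^{-\lambda})$. This expression is less than one at $\lambda=\ln(4/3)$. From there on, its logarithmic derivative is at most $-4/5+3/5<0$. So neither answer increases $M_p$.

*Case 2: $p\notin A_i$.* Then $\psi(z(t))\le i\Delta+\eta$. A Yes therefore requires $\nu>\gamma$, which has probability $e^{-3\kappa\lambda}$. A Yes multiplies $M_p$ by at most $2e^{\lambda/5}$. The expected multiplier is at most
$$1-e^{-\kappa\lambda}+2e^{\lambda/5-3\kappa\lambda}\le1,$$
because $(2\kappa-1/5)\lambda\ge3.8\ln(4/3)>\ln2$.

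The noise $\nu$ is fresh, so both cases remain valid when values and guesses are chosen adaptively. ∎

*Proof of Theorem 2.* Initially $M_p=N$. Apply Ville's maximal inequality to each $p$ and take a union bound. With probability at least $1-\beta/2$, every $M_p$ stays below $2N^2/\beta$.

On this event, suppose that $\eta_p(t)\le\eta$. Lemma B.1 gives $(1-e^{-\Lambda})^n\ge1-ne^{-\Lambda}\ge3/4$. Since $W/w_p\ge1$, throughout query $t$ we have
$$s\le5\ln\frac{8N^2}{3\beta}\le10\ln\frac{4N}\beta\le S-\Lambda .$$
So the loop ends only when all live guesses are within $3R$ of each other. As $p$ is live, the error is at most $\eta+3R$. Finally, $\gamma=O(\eta+\epsilon^{-1}\log(N/\beta))$ by the choice of $\kappa$. ∎

## Appendix C: A Lower Bound for Histograms

*Proof of Theorem 3.* We give three classes and take the one with the largest bound.

The first two use packing [HT10]. Suppose there are $M\ge3$ streams, each with at most $b=\lfloor\ln M\rfloor$ nonzero rows, such that any two have histograms at distance $b$ at some time. If $\alpha<b/2$, their sets of accurate outputs are disjoint. By group privacy, each of these sets has probability at least $\frac23e^{-b/2}>1/M$ on the zero stream. This is impossible, so $\alpha\ge b/2$.

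For the first class, take $M=\min\{2^L,\lfloor\sqrt T\rfloor\}$ streams with pairwise disjoint runs of $b$ ones in the first column. For the second, when $d\ge2$, take $M=2^{\min\{d,L\}}$ streams that each begin with $b$ copies of a different row. Together they give $\alpha=\Omega(\min\{L,d+\log T\})$.

The third class consists of all streams supported on the first $L$ steps of the first column. Define an offline mechanism as follows. Take the law of the first $L$ estimates of that column, reweight it by $\exp(-(\text{error}-\alpha)_+/8)$, and normalize.

The weight and the normalizer each change by a factor of at most $e^{1/8}$ between neighbors, so this mechanism is $(3/4)$-dp. The normalizer is at least $2/3$, and $ue^{-u/8}\le8/e$ for $u\ge0$. So the expected error is at most $\alpha+5$. Fact 2 gives $\alpha=\Omega(\log^2L)$. ∎

## Appendix D: A Matching Lower Bound in the Sensitivity Model

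The adversary raises the true value in $k$ jumps of height $b$, at times drawn from nested windows. Each jump time carries a constant factor more entropy than the previous one. The mechanism must eventually report a rise. Whenever it does, it reveals the time of the latest jump, and the adversary starts again. The latest jump accounts for a constant fraction of the entropy used so far, yet deleting it changes the values by only $b$.

Nested windows are also used in the counting lower bound of [CLN+24]. Doubly exponential scales are also used in [ACP08].

### D.1 The adversary

Let $L=\lfloor\log_2N\rfloor$, and choose $\rho$ and $B$ as follows.

- *Exact case:* if $\eta<L/(9\epsilon)$, put $\rho=2$ and $B=L/6$.
- *Approximate case:* otherwise, put $\rho=\lfloor18\epsilon\eta/L\rfloor\ge2$ and $B=\rho L/6$.

Let $b=\lfloor B/(3\epsilon)\rfloor$. Then $b=\Theta(\eta+L/\epsilon)$ and $\rho=\Theta(\kappa)$. In the approximate case we also have $b\le\eta$.

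Put $l_j=4\rho^j$ for $j\ge0$. Let $k$ be the largest integer with
$$l_k\le\min\{L/6,\ \tfrac14\log_2Q\}.$$
The right side is $\Theta(\Lambda)$. So for small enough $c$ we have $k\ge1$ and $k=\Omega(\lceil\log_\kappa(4\Lambda)\rceil)$. It suffices to rule out $\alpha<kb/2$.

A *position* is a sequence $v=(v_1,\dots,v_k)$ with $v_j\in\{0,1\}^{l_j}$. Positions, and prefixes of equal length, are ordered lexicographically. For a prefix $w$ of a position, define
$$D(v,w)=\big|\{1\le j\le|w|:\ v_{\le j}\ge w_{\le j}\}\big| .$$
Each condition in this count stays true as $v$ increases. Dropping the last symbol of $w$ changes $D$ by at most one. If $u$ is a position and $v\le u$, then $D(v,u)$ is the length of their common prefix.

The game proceeds in rounds. In round $r$ the adversary draws a uniform position $u^r$. It goes through the positions $v$ in increasing order and presents the true value $b\,D(v,u^r)$. An output of at least $kb/2$ is an *alarm*, and it ends the round. The whole game stops if an output has error greater than $\alpha$.

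Let $v^r$ be the last position presented in round $r$, and let $j_r=D(v^r,u^r)$. At position $u^r$ the value is $kb$, so the mechanism must raise an alarm or err. Hence $v^r\le u^r$. It follows that
$$v^r_{\le j_r}=u^r_{\le j_r},\qquad\text{and every value in round }r\text{ equals }b\,D(v,u^r_{\le j_r}).\tag{2}$$
An alarm on the value zero is an error, so $j_r\ge1$ in every error-free round.

The game also stops after the first round in which $\sum_rl_{j_r}\ge B$. Since $l_k\le B$, this sum never exceeds $2B$. There are at most $B\le L^2\le\sqrt Q$ rounds, and each has at most $2^{2l_k}\le\sqrt Q$ positions. So the game uses at most $Q$ queries.

**Lemma D.1.** *There are $2^L$ predictors such that, in every execution, one of them has error at most $\eta$.*

*Proof.* Encode a prefix by writing a one before each symbol and a zero at the end. A prefix with $j$ symbols takes at most $j+1+2l_j\le3l_j$ bits.

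Each string in $\{0,1\}^L$, padded with zeros, thus encodes a sequence of prefixes $w^1,w^2,\dots$. Its predictor guesses $b\,D(v,w^r)$ at position $v$ of round $r$. It can compute $r$ and $v$ from the earlier outputs.

In the exact case take $w^r=u^r_{\le j_r}$. This predictor has error zero by (2), and its encoding has at most $6B=L$ bits. In the approximate case, also drop the last symbol of each nonempty prefix. The error is then at most $b\le\eta$, and the encoding has at most $6B/\rho=L$ bits. A final round with $j_r=0$ is covered by the padding. ∎

### D.2 The probability of success

**Lemma D.2.** *For any fixed $j_1,\dots,j_n\ge1$, the probability that the game ends without error, with exactly these depths, is at most $e^{\epsilon b}\prod_r2^{-l_{j_r}}$.*

*Proof.* For prefixes $\mathbf w=(w^1,\dots,w^n)$, consider the experiment that presents $b\,D(v,w^r)$ in round $r$ and moves to the next round at the first alarm. It uses the same predictors and ignores errors. Let $P_{\mathbf w}(\mathbf v)$ be the probability that its alarms occur at $\mathbf v=(v^1,\dots,v^n)$. Then $\sum_{\mathbf v}P_{\mathbf w}(\mathbf v)\le1$.

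Once $\mathbf v$ is fixed, all guesses are fixed, and $\mathbf w$ fixes all true values. So $P_{\mathbf w}(\mathbf v)$ is the probability of one pattern of alarms on one fixed input, and group privacy applies to it.

Write $\mathbf v_{\le}=(v^r_{\le j_r})_r$ and $\mathbf v_<=(v^r_{<j_r})_r$. The inputs defined by these two lists differ by at most $b$ in every position. Therefore
$$P_{\mathbf v_\le}(\mathbf v)\le e^{\epsilon b}P_{\mathbf v_<}(\mathbf v).$$

Let $G$ be the number of possible lists $\mathbf v_<$, and let $F=\prod_r2^{l_{j_r}}$. The secret positions have prefixes $\mathbf v_\le$ with probability $1/(FG)$. By (2), the probability in the lemma is at most
$$\frac1{FG}\sum_{\mathbf v}P_{\mathbf v_\le}(\mathbf v)\ \le\ \frac{e^{\epsilon b}}{FG}\sum_{\mathbf w}\ \sum_{\mathbf v:\ \mathbf v_<=\mathbf w}P_{\mathbf w}(\mathbf v)\ \le\ \frac{e^{\epsilon b}}F.\qquad∎$$

*Proof of Theorem 4.* An error-free game has $\sum_rl_{j_r}\ge B$. Also, $e^{\epsilon b}\le e^{B/3}\le2^{B/2}$ and $\sum_{j\ge1}2^{-l_j/2}\le1/15$. Summing Lemma D.2 over all sequences of depths bounds the probability of success by
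$$e^{\epsilon b}\,2^{-B/2}\sum_{n\ge1}15^{-n}\le\frac1{14}.$$
By Lemma D.1 the adversary keeps its promise, so this contradicts the assumed accuracy. Hence $\alpha\ge kb/2$. ∎

## Appendix E: Choosing among Private Mechanisms

### E.1 Upper bound

Let $A$ run a uniformly random candidate. Then $A$ is $\epsilon_0$-dp. For a run $a=(a^1,\dots,a^T)$ of $A$ on $x$, put
$$\omega_t(a)=\exp\Big(-\epsilon_0\max_{u\le t}(\ell_u(x,a^u)-\alpha)_+\Big),\qquad Z_t=\mathbb E\,\omega_t(a).$$
Both are nonincreasing in $t$. Under the assumption of the theorem, $1/(2N)\le Z_t\le1$.

The mechanism works in at most $J=O(\log(N/\beta))$ *phases*. To start a phase at time $t$, it simulates fresh runs of $A$ on the first $t$ rows. It accepts each with probability $\omega_t$, and stops at the first acceptance. It outputs $a^t$, draws $\tau\sim\mathrm{Exp}(\epsilon_0/2)$, and continues the accepted run.

At each later time $u$ it draws $\nu_u\sim\mathrm{Exp}(\epsilon_0/4)$ and tests whether
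$$\ell_u(x,a^u)+\nu_u>\tau+\alpha+\epsilon_0^{-1}\ln(8N)+\theta_u,\qquad \theta_u=4\epsilon_0^{-1}\ln(4u(u+1)/\beta).$$
On No it outputs $a^u$. On Yes it starts a new phase at time $u$, or halts if $J$ phases have been used.

*Privacy.* Let $P_x$ be the law of a run of $A$. Given the starting time, the whole accepted run has law $\omega_t(a)P_x(da)/Z_t$. Each of these three factors changes by at most $e^{\epsilon_0}$ between neighbors. The tests cost a further $\epsilon_0$ by Lemma 3.1. Composition over the phases gives $4J\epsilon_0$.

*Accuracy.* With probability at least $1-\beta/2$, every noise variable drawn at any time $u$ is at most $\theta_u$. Then every output that passes its test satisfies the claimed bound. Moreover, a phase can end at time $u$ only if $\omega_u<1/(8N)$.

The first output of a phase has loss above $\alpha+s$ with probability at most $2Ne^{-\epsilon_0s}$. Taking $s=\epsilon_0^{-1}\ln(8NJ/\beta)$ makes the total probability of this at most $\beta/4$.

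It remains to show that $J$ phases suffice. For a phase starting at $t$, let $t'\le T$ be the last time with $Z_{t'}\ge Z_t/2$. Call the phase *good* if its run has $\omega_{t'}\ge1/(8N)$. Conditioned on the earlier phases, this has probability
$$\frac{\mathbb E[\omega_t\mathbf 1\{\omega_{t'}\ge1/(8N)\}]}{Z_t}\ge\frac{Z_{t'}-1/(8N)}{Z_t}\ge\frac14 .$$
A good phase can end only after $Z$ has halved, so at most $\log_2(2N)$ good phases end. By a Chernoff bound, $J=O(\log(N/\beta))$ phases suffice except with probability $\beta/4$. This proves Theorem 5(a). ∎

### E.2 Lower bound

We adapt the halving adversary for online load balancing [ANR95]. Let $N=2^k$, and let $B\ge k$ be a large integer. Put $\alpha=6B/\epsilon_0$ and $n=\lfloor2K\alpha\rfloor+1$.

The stream begins with $N$ groups of $n$ rows, indexed by $\{0,1\}^k$. Each row consists of $k$ blocks of $B$ bits. There is no loss during this part. Then $k$ requests follow, determined by an index $i^*\in\{0,1\}^k$. So $T=Nn+k$, and $\alpha\ge\epsilon_0^{-1}\log(NT)$ for large $B$.

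Request $r$ reveals the first $r-1$ bits of $i^*$. The answer must name half of the groups with this prefix, and estimate the column sums of block $r$ in each named group. The loss is the largest estimation error, or $n$ if the named set is invalid.

Candidate $A_i$ answers request $r$ by naming the groups that first differ from $i$ in bit $r$. For each of them it adds noise with density proportional to $e^{-\epsilon_0\|\cdot\|}$ on $\mathbb R^B$ [HT10]. It uses every group at most once, so it is $\epsilon_0$-dp. The norm of each noise vector has a Gamma distribution, and it exceeds $\alpha$ with probability at most $2^Be^{-3B}\le1/(2N)$. Thus $A_{i^*}$ has loss at most $\alpha$ with probability at least $1/2$.

Now suppose an $\epsilon$-dp mechanism has loss at most $K\alpha$ with probability $0.9$ on all these instances, where $\epsilon$ is arbitrary. We may assume that it always names valid sets. Choose $i^*$ uniformly, and fill each group with $n$ copies of an independent uniform row.

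Conditioned on everything revealed so far, $i^*$ is uniform among the groups with the revealed prefix. So each request names $i^*$ with probability exactly $1/2$. The number of requests that name $i^*$ is at most $k$ and has mean $k/2$. It is therefore at least $k/4$ with probability at least $1/3$.

An estimate with error below $n/2$ determines the corresponding bit. Hence, for some fixed $i^*$, with probability at least $1/3-1/10>1/5$ the first $\lceil k/4\rceil$ requests that name $i^*$ exist and recover their blocks of its row correctly.

If group $i^*$ is replaced by zeros, the output is independent of that row, and the same event has probability at most $2^{-kB/4}$. Group privacy gives $1/5\le e^{\epsilon n}2^{-kB/4}$. For large $B$, this means $\epsilon=\Omega(kB/n)=\Omega(\epsilon_0\log N/K)$, which proves Theorem 5(b). ∎
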